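# Limit Theorems for Frees's Renewal Estimator and Its Mirror Image

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Frees (1986) estimated the renewal function of a random walk by an infinite-degree U-statistic. Heilig and Nolan (2001) proved uniform limit theorems for this estimator on bounded intervals, for walks with positive mean. We ask what it converges to on the whole space. For every nondegenerate transient walk on $\mathbb R^d$, with no moment conditions, we prove a strong law that is uniform over all boxes of bounded size, wherever they lie. When the degree equals the sample size, the estimator approaches the sum of the renewal measure and a mirror image of it placed at the sample total. The stationary renewal measure must be subtracted if the walk is one-dimensional with finite mean. We also prove a functional central limit theorem on the whole space when the concentration function of $k$ steps is $O(k^{-\beta})$ for some $\beta>3/2$. This covers every distribution on $\mathbb R^d$, $d\ge4$, that is not carried by an affine hyperplane. The exponent is sharp: for symmetric, strongly aperiodic walks on $\mathbb Z^3$ with finite variance, we find an explicit non-Gaussian limit.

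Keywords: infinite-degree U-process, renewal measure, sampling without replacement, uniform strong law of large numbers, functional central limit theory.

## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$ on $\mathbb R^d$, and let $P^{[k]}$ be the distribution of $S_k=X_1+\dots+X_k$. The renewal measure
$$N=\sum_{k\ge0}P^{[k]}$$
gives the expected number of visits of the random walk to a set. The walk is transient when $N$ is finite on bounded sets. Frees (1986) replaced each convolution power by its U-statistic,
$$P_n^{[k]}(A)=\binom nk^{-1}\sum_{i_1<\dots<i_k\le n}\{X_{i_1}+\dots+X_{i_k}\in A\},$$
and estimated $N$ by
$$\hat N_m=\sum_{k=0}^{m}P_n^{[k]},\qquad m=m(n)\le n.$$
Here and below, a set also stands for its indicator function.

This estimator is the worked example in the theory of infinite-degree U-processes of Heilig and Nolan (2001). For walks on the line with positive mean, they prove a uniform weak law on a bounded interval. They also prove a functional central limit theorem there, assuming a finite variance and a moment of order $5+\eta$ for the negative part. Both proofs begin by discarding the terms of high degree, which put little mass on a bounded interval.

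However, $\hat N_n$ has total mass $n+1$. Almost all of that mass lies outside any fixed interval, and most of it comes from terms whose degree is comparable with $n$. We ask what the estimator looks like on the whole space.

One feature is forced. Replacing each subset of the sample by its complement gives
$$P_n^{[n-k]}(A)=P_n^{[k]}(S_n-A).\tag{1}$$
Thus whatever $\hat N_n$ shows near the origin reappears, reflected, near $S_n$. The problem is to determine the contribution of all the degrees in between. We solve it for every nondegenerate transient walk. For instance, for a nonarithmetic transient walk on the line and any $h>0$,
$$\sup_{t\in\mathbb R}\Big|\hat N_n(t,t+h]-N(t,t+h]-N[S_n-t-h,\,S_n-t)+\frac h{|\mu|}\Big|\to0\quad\text{almost surely},$$
where $\mu$ is the mean, and the last term is omitted if $X_1$ is not integrable. The mirror image also helps to explain where central limit theory stops. For centered walks with finite variance on $\mathbb Z^3$, its mass at the origin is of the same order $n^{-1/2}$ as the sampling error.

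Section 2 contains the notation and the main theorems. Section 3 treats the renewal function on the line, and Section 4 collects known inequalities. The strong law is proved in Section 5, the central limit theorem in Section 6, and the remaining results in the Appendix.

## 2 Notation

We write $\mathbb P$ for both probability and expectation, $Pf$ for $\int f\,dP$, and $P_n$ for the empirical measure. Throughout, $P$ is not a point mass and the linear span of its support is $\mathbb R^d$. The second assumption only fixes the dimension. Let $G$ be the closed group generated by the support, and let $B_r$ be the open ball of radius $r$ about the origin. Constants $c,C$ may depend on $P$.

**The norm and the mirror image** Let $\mathcal I$ be the class of all boxes, that is, products of $d$ intervals of any type, with sides shorter than one. For a signed measure $\nu$ that is finite on bounded sets, put
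$$\|\nu\|=\sup_{I\in\mathcal I}|\nu(I)|,\qquad \tilde\nu(A)=\nu(S_n-A).$$
We call $\tilde\nu$ the mirror image of $\nu$. The norm is invariant under translation and under reflection through a point. Any other bound on the sides gives an equivalent norm. The supremum can be restricted to closed boxes with rational corners, so it is measurable. For a probability measure, $\|\nu\|$ is a concentration function.

**The renewal measure at infinity** Suppose the walk is transient. We say that it is in the *drift case* if $d=1$ and $P|x|<\infty$. The mean $\mu$ is then nonzero, and we take it to be positive. In the drift case let $\lambda=\ell/\mu$, where $\ell$ is Lebesgue measure if $G=\mathbb R$, and $\delta$ times counting measure on $G$ if $G=\delta\mathbb Z$. Let $\lambda^+$ and $\lambda^-$ be the restrictions of $\lambda$ to $[0,\infty)$ and $(-\infty,0]$. Outside the drift case put $\lambda=\lambda^+=\lambda^-=0$.

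The general renewal theorem states that, for every transient walk,
$$\|N\|<\infty\qquad\text{and}\qquad\lim_{r\to\infty}\ \sup_{I\in\mathcal I,\ I\cap B_r=\emptyset}|N(I)-\lambda^+(I)|=0.\tag{2}$$
See Feller (1971, Section XI.9) for $d=1$ and Port and Stone (1969) for the general case.

**Main Results** The first theorem assumes only that the measure being estimated is finite on bounded sets.

**Theorem 1 (Uniform strong law of large numbers)** *Suppose the walk is transient. Then the following hold almost surely.*

1. $\|\hat N_n-N-\tilde N+\lambda\|\to0$.
2. *If $m\to\infty$ and $n-m\to\infty$, then $\|\hat N_m-N+\lambda^+*P_n^{[m]}\|\to0$.*

**Corollary 2 (Choice of the degree)** *For a transient walk outside the drift case, $\|\hat N_m-N\|\to0$ almost surely if and only if $m\to\infty$ and $n-m\to\infty$.*

For the central limit theorem, define the first-order projections
$$\psi_{k,I}(x)=k\big[P^{[k-1]}(I-x)-P^{[k]}(I)\big],\qquad \psi_I=\sum_{k\ge1}\psi_{k,I}.$$

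**Theorem 3 (Functional central limit theorem)** *Suppose $\|P^{[k]}\|=O(k^{-\beta})$ for some $\beta>3/2$. Let $m\le n/2$ satisfy $n^{1/2}m^{1-\beta}\to0$, and put $Z_n=n^{1/2}(\hat N_m-N)$.*

1. *The series for $\psi_I$ converges in $L^2(P)$, and $Z_n$ converges in distribution in $\ell^\infty(\mathcal I)$ to a tight, centered Gaussian process with covariance $P\psi_I\psi_J$.*
2. *The estimator of degree $n$ satisfies $\|n^{1/2}(\hat N_n-N-\tilde N)-Z_n-\tilde Z_n\|\to0$ in probability.*
3. *On the boxes inside any fixed bounded set, $n^{1/2}(\hat N_n-N)$ has the same limit as $Z_n$.*

Let $\varphi$ be the characteristic function of $P$. A walk on $\mathbb Z^3$ is strongly aperiodic if $|\varphi|<1$ on $[-\pi,\pi]^3\setminus\{0\}$.

**Theorem 4 (The critical exponent)** *Let $P$ be symmetric and strongly aperiodic on $\mathbb Z^3$, with finite covariance matrix $\Sigma$. Put $W_n=(n\Sigma)^{-1/2}S_n$. For each $y\in\mathbb Z^3$, the series for $\psi_{\{y\}}$ converges in $L^2(P)$, and*
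$$n^{1/2}\big(\hat N_n\{y\}-N\{y\}\big)=n^{1/2}P_n\psi_{\{y\}}+\frac1{2\pi\sqrt{\det\Sigma}}\Big(\frac1{|W_n|}-|W_n|\Big)+o_{\mathbb P}(1).$$

The pair $(n^{1/2}P_n\psi_{\{y\}},W_n)$ has a Gaussian limit, whose second component $W$ is standard normal in $\mathbb R^3$. Since $\mathbb P|W|^{-3}=\infty$, the limit in Theorem 4 has no third moment and is not Gaussian. The term in $1/|W_n|$ is the mirror image. Indeed, it equals $n^{1/2}\tilde N\{y\}+o_{\mathbb P}(1)$ by the asymptotics of the Green function (Spitzer, 1976, Section 26).

**Comparison of conditions** None of the first three results requires a moment or a density. If $P$ is not carried by an affine hyperplane, then $\|P^{[k]}\|=O(k^{-d/2})$ (Esseen, 1968), so Theorem 3 applies to every such $P$ when $d\ge4$. On the line it applies in the domain of attraction of a stable law of index $\alpha<2/3$, because the local limit theorem (Stone, 1967) allows any $\beta<1/\alpha$. It does not apply in the drift case.

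The walks in Theorem 4 have $\|P^{[k]}\|=O(k^{-3/2})$. Hence part 3 of Theorem 3 fails at $\beta=3/2$, even for a single box.

**Related work** Minsker and Yao (2026) improve the general bounds of Heilig and Nolan, reaching degrees $m=o(n^{1/2})$ for bounded Euclidean classes. Our question involves all degrees up to $n$, and we use the additive structure of the kernel to reach them.

Grübel and Pitts (1993) obtain limit theorems on the whole line for a different estimator, the renewal function of $P_n$. They treat walks with positive mean, and assume moments of order $2+\eta$ for the strong law and $4+\eta$ for the central limit theorem. Their estimator resamples with replacement and has no symmetry like (1). See also Harel *et al* (1995).

The closest probabilistic result is Neyman's (1982) renewal theorem for sampling without replacement. It says that, for small positive weights in random order, the weight that crosses a level away from the two ends is approximately size-biased. Filmus, Oren and Soundararajan (2016) study this problem for i.i.d. weights. In our setting the steps may be signed, vector-valued or nonintegrable, and the object is the occupation measure itself.

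## 3 Example

We return to the renewal function on the line, in the drift case. By Theorem 1 and (2), $\hat N_n(I)-N(I)\to0$ almost surely, uniformly over all $I\in\mathcal I$ to the left of $S_n-c_n$. Here $c_n$ may tend to infinity arbitrarily slowly.

With a second moment we can describe the function $\hat N_n(t)=\hat N_n(-\infty,t]$ over the entire range of the data, to within $o(1)$. Put
$$D(t)=N(-\infty,t]-t/\mu,\qquad D_-(t)=N(-\infty,t)-t/\mu.$$
If $P$ is nonarithmetic and $\mu_2=Px^2<\infty$, it is classical that these functions are bounded on $[0,\infty)$ and tend to $\mu_2/(2\mu^2)$ (see Stone, 1965).

**Theorem 5 (Two-term expansion)** *Let $P$ be a nonarithmetic distribution on $\mathbb R$ with positive mean and finite variance. Write $q=t/S_n$. Then, almost surely,*
$$\sup_{0\le t\le S_n}\Big|\hat N_n(t)-(n+1)q-(1-q)D(t)+qD_-(S_n-t)\Big|\to0.$$

**Comments** Away from the two ends, the classical constant $\mu_2/(2\mu^2)$ is multiplied by $1-2q$, so it changes sign halfway through the range. Let $\sigma^2$ be the variance of $P$ and $\bar X$ the sample mean. Uniformly for $c_n\le t\le S_n-c_n$, the error of the estimator is then
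$$\hat N_n(t)-N(-\infty,t]=t\Big(\frac1{\bar X}-\frac1\mu\Big)-\frac{\sigma^2}{\mu^2}\,q+o(1).$$

Exponential steps provide a check. There $D=D_-=1$ on $(0,\infty)$, and the approximation in Theorem 5 is $1+(n-1)q$ for $t<S_n$. This is exactly the conditional mean of $\hat N_n(t)$ given $S_n$.

## 4 Preliminaries

The first part of Lemma 6 follows from the strong law for U-statistics by bracketing, and the second is found in Arcones and Giné (1993). Lemma 7 is a special case of Theorem 2.14.1 of van der Vaart and Wellner (1996). The first inequality of Lemma 8 is in Esseen (1968), and the second follows by integrating against a Gaussian density.

**Lemma 6 (Fixed degree)** *Fix $k$. Almost surely, $P_n^{[k]}\to P^{[k]}$ uniformly over all boxes, bounded or not. Moreover, $\{\psi_{k,I}:I\in\mathcal I\}$ is a Donsker class, and*
$$\sup_{I\in\mathcal I}\big|P_n^{[k]}(I)-P^{[k]}(I)-P_n\psi_{k,I}\big|=o_{\mathbb P}(n^{-1/2}).$$

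**Lemma 7 (Entropy inequality)** *Let $\mathcal F$ be a countable class of functions bounded by $w\le1$. Suppose that, under every probability measure, its $L^2$ covering numbers are at most $(A/\varepsilon)^A$ for $0<\varepsilon\le1$. If $R_l$ is the empirical measure of $l$ independent observations from $R$, then*
$$\mathbb P\sup_{\mathcal F}|R_lf-Rf|\le C_A\,l^{-1/2}\,\omega(w),\qquad \omega(w)=w\sqrt{\log(e/w)}.$$

**Lemma 8 (Concentration inequality)** *If $\nu$ is a probability measure with characteristic function $\hat\nu$, then*
$$\|\nu\|\le C\int_{[-1,1]^d}|\hat\nu(\theta)|\,d\theta.$$
*If $\hat\nu\ge0$, the integral is also at most $C\|\nu\|$.*

Let $\varphi_{n,k}$ be the characteristic function of $P_n^{[k]}$, and put $\rho=|\varphi|^2$.

**Lemma 9 (Moment inequality)** *With $p=k/n$,*
$$\mathbb P|\varphi_{n,k}|^2\le\big(\rho+p(1-\rho)\big)^k\le\exp\big(-k(1-p)(1-\rho)\big).$$

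Proof. The left side equals $\mathbb P\rho^{k-J}$, where $J$ is the size of the intersection of two independent uniform $k$-subsets of $\{1,\dots,n\}$. By Theorem 4 of Hoeffding (1963), the mean of a convex function of $J$ does not decrease when $J$ is replaced by a binomial$(k,p)$ variable. □

## 5 Random ordering technique

Assume in this section that the walk is transient. Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, and write $\mathbb P_*$ for expectation over $\pi$ with the sample held fixed. Put $Y_k=X_{\pi_k}$ and $T_k=Y_1+\dots+Y_k$. Then $T_k$ has distribution $P_n^{[k]}$ under $\mathbb P_*$.

We study vague limits of translates, as in Feller's (1971) proof of the renewal theorem. Invariance of the limits will come from exchangeability, a device familiar from proofs of the Choquet–Deny theorem (Székely and Zeng, 1990).

**Lemma 10 (High degrees on a fixed set)** *If $N(A)<\infty$ and $K\ge0$, then $\sum_{k=K}^nP_n^{[k]}(A)\to\sum_{k\ge K}P^{[k]}(A)$ almost surely.*

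Proof. The lower bound follows from the strong law for each term. Let $\mathcal S_n$ be the σ-field of events invariant under permutations of $X_1,\dots,X_n$. The sum on the left is at most $\mathbb P\big(\sum_{k\ge K}\{S_k\in A\}\mid\mathcal S_n\big)$. This reverse martingale converges to its mean, by the Hewitt–Savage law. □

Fix a sample sequence, with all $X_i\in G$, for which the following hold:

- the uniform convergence in Lemma 6, for every $k$;
- the convergence in Lemma 10, for every $K$ and every $A=B_r$ with integer $r$;
- in the drift case, $P_n|x|\{|x|>M\}\to P|x|\{|x|>M\}$ for every integer $M$.

Almost every sequence qualifies. From now on the only randomness is that of $\pi$.

**Lemma 11 (Maximum principle)** *Let $V$ be the number of $k\in\{0,\dots,n\}$ with $T_k\in t+B_r$. For every $t$ and every integer $K\ge0$,*
$$\mathbb P_*(V-K)^+\le\sum_{k=K}^nP_n^{[k]}(B_{2r}).$$

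Proof. Let $\tau$ be the time of the first visit to $t+B_r$. Then
$$(V-K)^+\le\sum_{k=K}^n\{\tau\le n-k,\ T_{\tau+k}-T_\tau\in B_{2r}\}.$$
For $j\le n-k$, the variables $T_{j+k}-T_j$ and $T_n-T_{n-k}$ have the same conditional distribution given $\pi_1,\dots,\pi_j$. Sum over the events $\{\tau=j\}$. The mean of the $k$th term is then at most $\mathbb P_*\{T_n-T_{n-k}\in B_{2r}\}=P_n^{[k]}(B_{2r})$. □

We need three consequences. First, the case $K=0$ gives
$$\hat N_n(t+B_r)\le\hat N_n(B_{2r}),\qquad\text{and hence}\quad\sup_n\|\hat N_n\|<\infty.\tag{3}$$

Second, let $V_n$ be the visit counts for a fixed $r$ and arbitrary centers $t_n$. If $\varepsilon_n$ is uniformly bounded and tends to zero in $\mathbb P_*$-probability, then
$$\mathbb P_*V_n|\varepsilon_n|\to0.\tag{4}$$
To see this, bound the left side by $K\,\mathbb P_*|\varepsilon_n|+C\,\mathbb P_*(V_n-K)^+$, and let first $n$ and then $K$ tend to infinity.

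Third, for $d=1$, any $t$ and any function $w\ge0$,
$$\sum_{k=1}^n\mathbb P_*\,w(Y_k)\{|T_k-t|\le|Y_k|+1\}\le C\|\hat N_n\|\,P_n\big[w(x)(|x|+1)\big].\tag{5}$$
Indeed, condition on the set $\{\pi_1,\dots,\pi_k\}$ when $k\ge n/2$, and on $\pi_1,\dots,\pi_{k-1}$ otherwise. This gives
$$\sum_{k=1}^n\mathbb P_*\{\pi_k=i,\ T_k\in A\}\le\frac2n\big[\hat N_n(A)+\hat N_n(A-X_i)\big].$$
Take for $A$ the closed interval with center $t$ and radius $|X_i|+1$, multiply by $w(X_i)$, and sum over $i$.

We also use the empirical measure $L_k$ of $Y_1,\dots,Y_k$. For any function $g$, the sequence $L_kg$ is a reverse martingale with mean $P_ng$ and variance at most $P_ng^2/k$. Doob's inequality gives
$$\mathbb P_*\max_{a\le k\le n}|L_kg-P_ng|^2\le4P_ng^2/a.\tag{6}$$

In the next two lemmas, $a<b$ are integers depending on $n$, with $a\to\infty$ and $n-b\to\infty$.

**Lemma 12 (Local limits)** *We have $\|P_n^{[a]}\|+\|P_n^{[b]}\|\to0$. For any points $t_n$, the measures*
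$$\nu_n=\sum_{a<k\le b}P_n^{[k]}(t_n+\cdot)$$
*are vaguely relatively compact. If $\nu_n\to\nu$ along a subsequence, then $\nu$ is invariant under $G$. Along that subsequence,*
$$\sum_{a<k\le b}\mathbb P_*F(T_k-t_n,Y_k)\to\iint F(y,x)\,\nu(dy)P(dx)\tag{7}$$
*for every continuous $F$ with compact support.*

Proof. Relative compactness follows from (3). Given the set $\{\pi_1,\dots,\pi_k\}$, the sum $T_k$ is known and $Y_k$ has distribution $L_k$. The left side of (7) therefore equals $\sum_k\mathbb P_*L_kF(T_k-t_n,\cdot)$.

The functions $F(y,\cdot)$ form a totally bounded set in the supremum norm, and $P_n\to P$ weakly. Thus (6) shows that
$$\varepsilon_n=\max_{k\ge a}\sup_y|L_kF(y,\cdot)-PF(y,\cdot)|$$
tends to zero in $\mathbb P_*$-probability. By (4) we may replace $L_k$ by $P$, which proves (7).

Pass to a further subsequence along which $\nu_n'=\sum_{a\le k<b}P_n^{[k]}(t_n+\cdot)$ has a vague limit $\nu'$. Given $\pi_1,\dots,\pi_{k-1}$, the step $Y_k$ is drawn from the remaining observations, of which there are more than $n-b$. The preceding argument, with (6) applied to the reversed permutation, yields
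$$\sum_{a<k\le b}\mathbb P_*F(T_{k-1}-t_n,Y_k)\to\iint F(y,x)\,\nu'(dy)P(dx).\tag{8}$$

Let $f$ and $\chi$ be continuous with compact support. Use $F=f(y)\chi(x)$ in (7) and $F=f(y+x)\chi(x)$ in (8). The left sides are identical. Hence
$$\int f(y)\,\nu(dy)=\int f(y+x)\,\nu'(dy)\tag{9}$$
for $P$-almost every $x$, and by continuity for every $x$ in the support of $P$.

Apply this first with $a=b-1$. Then $\nu$ has mass at most one, and by (9) it is invariant under the difference of two distinct support points. So $\nu=0$. As the $t_n$ were arbitrary, $\|P_n^{[b]}\|\to0$ whenever $b\to\infty$ and $n-b\to\infty$. This proves the first assertion. For general $a$ and $b$ it follows that $\nu=\nu'$, and (9) gives invariance under $G$. □

**Lemma 13 (Middle degrees)**
$$\Big\|\sum_{a<k\le b}P_n^{[k]}-\lambda^+*\big(P_n^{[a]}-P_n^{[b]}\big)\Big\|\to0.$$

Proof. All the measures are carried by $G$. It suffices to consider boxes $I_n\in\mathcal I$ containing points $t_n\in G$, along a subsequence on which $\nu_n\to\nu$. By Lemma 12, $\nu=\gamma\ell$ for some $\gamma\ge0$, where $\ell$ is Haar measure on $G$.

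Outside the drift case, (3) and Lemma 10 give $\gamma\ell(B_r)\le N(B_{2r})$ for integer $r$. The right side is $o(r^d)$ by (2). Since $G$ contains a lattice of rank $d$, we have $\ell(B_r)\ge cr^d$ for large $r$. So $\gamma=0$, as required.

In the drift case, we may assume that
$$P_n^{[a]}(-\infty,t_n]-P_n^{[b]}(-\infty,t_n]\to\vartheta.$$
Put $g(y)=\min(1,y^+)$. By telescoping and the first assertion of Lemma 12,
$$\sum_{a<k\le b}\mathbb P_*\big[g(T_k-t_n)-g(T_k-t_n-Y_k)\big]\to\vartheta.$$

Let $\chi_M$ be continuous with values in $[0,1]$, equal to one on $[-M,M]$ and to zero outside $[-M-1,M+1]$. Inserting the factor $\chi_M(Y_k)$ changes the sum by at most $C\|\hat N_n\|P_n(|x|+1)\{|x|>M\}$, by (5). For $x\in G$ we have $\int[g(y)-g(y-x)]\,\ell(dy)=x$. So by (7), the modified sum tends to $\gamma P[x\chi_M(x)]$. Letting $M\to\infty$ gives $\gamma\mu=\vartheta$, that is, $\nu=\vartheta\lambda$.

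Vague convergence on $G$ to a multiple of $\lambda$ is uniform over subintervals of $[-1,1]$. Therefore $\sum_{a<k\le b}P_n^{[k]}(I_n)=\vartheta\lambda(I_n)+o(1)$. On the other hand, the first assertion of Lemma 12 gives
$$\lambda^+*\big(P_n^{[a]}-P_n^{[b]}\big)(I_n)=\int_{I_n}\big(P_n^{[a]}-P_n^{[b]}\big)(-\infty,t]\;\lambda(dt)=\vartheta\lambda(I_n)+o(1).\qquad\square$$

**Proof of Theorem 1** Put $E_{n,a}=\hat N_a+\lambda^+*P_n^{[a]}$. For fixed $a$, Lemma 6 shows that $N-E_{n,a}$ converges in norm to $(N-\delta_0-\lambda^+)*P^{[a]}$.

By (2), the measure $N-\delta_0-\lambda^+$ has finite norm and is uniformly small on distant boxes. Also $\|P^{[a]}\|\to0$, because $P$ is not a point mass. The norm of the convolution therefore tends to zero as $a\to\infty$. Consequently $\|E_{n,a}-N\|\to0$ if $a=a(n)$ tends to infinity slowly enough.

For part 2, choose such an $a<m$ and apply Lemma 13 with $b=m$.

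For part 1, choose such an $a<n/2$ and take $b=n-a$. By (1),
$$\tilde E_{n,a}=\sum_{k=b}^nP_n^{[k]}+\lambda^-*P_n^{[b]}.$$
Lemma 13 now gives, up to an error whose norm tends to zero,
$$\hat N_n=E_{n,a}+\tilde E_{n,a}-(\lambda^++\lambda^-+\delta_0)*P_n^{[b]}.$$
The last convolution equals $\lambda+(1+\lambda\{0\})P_n^{[b]}$, and $\|P_n^{[b]}\|\to0$. □

**Proof of Corollary 2** Sufficiency is part 2 of Theorem 1. If $m$ equals a constant $j$ along a subsequence, then $\hat N_m$ converges there to $\sum_{k\le j}P^{[k]}\ne N$.

If $n-m=j$ along a subsequence, choose $I\in\mathcal I$ with $P^{[j]}(I)>0$. By (1), $\hat N_m(S_n-I)\ge P_n^{[j]}(I)\to P^{[j]}(I)$. But $N(S_n-I)\to0$ by (2), since $|S_n|\to\infty$ almost surely. □

## 6 Sample splitting technique

The usual variance bound for the kernel $\{x_1+\dots+x_k\in I\}$ gives an error of order $(k/n)^{1/2}\|P^{[k]}\|^{1/2}$. Summing this over $k$ would require $\beta>3$. To reach $3/2$, we use one half of the sample to smooth the kernel for the other half.

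**Lemma 14 (Smoothed kernels)** *For a probability measure $\nu$ and $1\le j\le l$,*
$$\mathbb P\big\|(P_l^{[j]}-P^{[j]})*\nu\big\|\le C(j/l)^{1/2}\,\omega(\|\nu\|).$$

Proof. Following Hoeffding (1963), write $P_l^{[j]}$ as the average, over all orderings of the sample, of the empirical measure of $\lfloor l/j\rfloor$ sums over disjoint blocks of length $j$. By convexity it suffices to treat one such empirical measure, indexed by the functions $f_I(y)=\nu(I-y)$.

These functions are bounded by $\|\nu\|$. For any probability measure $R$, Jensen's inequality gives
$$R(f_I-f_J)^2\le(R*\nu)(I\triangle J).$$
Boxes form a Vapnik–Červonenkis class, so Lemma 7 applies with $A$ depending only on $d$. □

**Theorem 15 (Maximal inequality)** *If $\|P^{[k]}\|=O(k^{-\beta})$ for some $\beta>0$, then for $1\le k\le n/2$,*
$$\mathbb P\big\|P_n^{[k]}-P^{[k]}\big\|\le Cn^{-1/2}k^{1/2-\beta}\sqrt{\log(k+1)}.$$

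Proof. We first bound the concentration of the estimate. For $1\le j\le2l/3$, Lemmas 8 and 9 give
$$\mathbb P\|P_l^{[j]}\|\le C\int_{[-1,1]^d}e^{-j(1-\rho(\theta))/6}\,d\theta.$$
The integrand is nonnegative. It is the characteristic function of the symmetrized walk after $\xi$ steps, where $\xi$ is an independent Poisson variable with mean $j/6$. Convolution with a probability measure does not increase the norm, so the second part of Lemma 8 yields
$$\mathbb P\|P_l^{[j]}\|\le C\,\mathbb P(1+\xi)^{-\beta}\le Cj^{-\beta}.\tag{10}$$

The case $k=1$ of the theorem is Lemma 14 with $\nu=\delta_0$. For $k\ge2$, let $k'=\lfloor k/2\rfloor$ and $k''=k-k'$. Let $U'$ be the U-statistic for $P^{[k']}$ based on the first $\lfloor n/2\rfloor$ observations. Let $U''$ be the one for $P^{[k'']}$ based on the remaining observations.

The average of $U'*U''$ over all orderings of the sample is $P_n^{[k]}$. Hence
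$$\mathbb P\|P_n^{[k]}-P^{[k]}\|\le\mathbb P\|(U'-P^{[k']})*U''\|+\mathbb P\|(U''-P^{[k'']})*P^{[k']}\|.$$
Apply Lemma 14 to both terms, conditioning on $U''$ in the first. Since $\omega$ is concave, the right side is at most
$$C(k/n)^{1/2}\big[\omega(\mathbb P\|U''\|)+\omega(\|P^{[k']}\|)\big].$$
We have $k''\le\frac23\lceil n/2\rceil$, so (10) applies to $U''$. Both arguments of the increasing function $\omega$ are thus at most $\min(1,Ck^{-\beta})$. □

**Proof of Theorem 3** By Lemma 6, $n^{1/2}(P_n^{[k]}-P^{[k]})(I)$ is asymptotically normal with variance $P\psi_{k,I}^2$. Fatou's lemma and Theorem 15 give
$$(P\psi_{k,I}^2)^{1/2}\le Ck^{1/2-\beta}\sqrt{\log(k+1)}.$$
The bound is summable, so the series for $\psi_I$ converges in $L^2(P)$.

For fixed $K$, put $Z_n^K=n^{1/2}\sum_{k\le K}(P_n^{[k]}-P^{[k]})$. By Lemma 6, $Z_n^K$ converges in $\ell^\infty(\mathcal I)$ to a tight, centered Gaussian process with the covariance of the functions $\sum_{k\le K}\psi_{k,I}$. By Theorem 15, once $m\ge K$,
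$$\mathbb P\|Z_n-Z_n^K\|\le C\sum_{k>K}k^{1/2-\beta}\sqrt{\log(k+1)}+Cn^{1/2}m^{1-\beta}.\tag{11}$$
The bound vanishes when first $n$ and then $K$ tend to infinity. This gives both asymptotic tightness and convergence of the finite-dimensional distributions, which proves part 1.

Inequality (11) also shows that any two admissible choices of $m$ give processes $Z_n$ that differ by $o_{\mathbb P}(1)$ in norm. By (1), $\hat N_n$ is the sum of $\hat N_{\lfloor n/2\rfloor}$ and the mirror image of $\hat N_{\lceil n/2\rceil-1}$. Both degrees are admissible, and part 2 follows.

Finally, for a bounded Borel set $B$, we have $\mathbb P(\hat N_n-\hat N_m)(B)=O(m^{1-\beta})=o(n^{-1/2})$. This proves part 3. □

## 7 Appendix

**Proof of Theorem 4** Constants may now depend on $y$. Put $c_0=(2\pi)^{-3/2}(\det\Sigma)^{-1/2}$. The assumptions imply that $1-|\varphi(\theta)|\ge c|\theta|^2$ on $[-\pi,\pi]^3$ and that $P^{[k]}\{y\}\sim c_0k^{-3/2}$ (Spitzer, 1976, Section 7). Fix $0<\delta<1/2$ and divide the degrees into three ranges.

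*Degrees $k\le\delta n$.* The projection of $\varphi_{n,k}$ on sums of functions of single observations is $\varphi^k+k\varphi^{k-1}(\varphi_{n,1}-\varphi)$. Put $z=k(1-\rho)/n$. The remainder vanishes for $k\le1$. For $k\ge2$, orthogonality and Lemma 9 bound its mean square by
$$(\rho+z)^k-\rho^k-k\rho^{k-1}z\le\tfrac12k^2z^2(\rho+z)^{k-2}\le C(k/n)^2e^{-k(1-\rho)/4}.$$
Fourier inversion now gives
$$\mathbb P\big|P_n^{[k]}\{y\}-P^{[k]}\{y\}-P_n\psi_{k,\{y\}}\big|\le Cn^{-1}k^{-1/2}.$$
Over $k\le\delta n$, these errors sum to at most $C(\delta/n)^{1/2}$.

Since $\varphi$ is real and even,
$$\sum_{k\le K}\psi_{k,\{y\}}(x)=\frac1{(2\pi)^3}\int_{[-\pi,\pi]^3}\Big(\sum_{k\le K}k\varphi^{k-1}\Big)\big[\cos(\theta\cdot(x-y))-\varphi\cos(\theta\cdot y)\big]\,d\theta.$$
The integrand is bounded by $C|\theta|^{-4}\min\{1,(1+|x|^2)|\theta|^2\}$, whose integral is at most $C(1+|x|)$. By dominated convergence, the partial sums converge pointwise and in $L^2(P)$. They are centered, so
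$$n^{1/2}\sum_{k\le\delta n}P_n\psi_{k,\{y\}}=n^{1/2}P_n\psi_{\{y\}}+o_{\mathbb P}(1).$$

*Degrees $k>(1-\delta)n$.* These contribute a nonnegative amount to $\hat N_n\{y\}$, with mean at most $C\delta n^{-1/2}$ for large $n$.

*Degrees $\delta n<k\le(1-\delta)n$.* Put $u=k/n$. For $s\in\mathbb R^3$ let $v=s^\top\Sigma s$ and
$$\Gamma=\exp\big(iu\,s\cdot S_n/\sqrt n-u(1-u)v/2\big).$$
Since $\Gamma$ is symmetric in the sample,
$$\mathbb P\,\varphi_{n,k}(s/\sqrt n)\,\overline\Gamma=e^{-u(1-u)v/2}\,\varphi\Big(\frac{(1-u)s}{\sqrt n}\Big)^{k}\varphi\Big(\frac{-us}{\sqrt n}\Big)^{n-k}=e^{-u(1-u)v}+o(1).$$
Also $|\Gamma|^2=e^{-u(1-u)v}$, and Lemma 9 gives $\mathbb P|\varphi_{n,k}(s/\sqrt n)|^2\le e^{-u(1-u)v}+o(1)$. Therefore
$$\mathbb P|\varphi_{n,k}(s/\sqrt n)-\Gamma|^2\to0$$
for each $s$, uniformly over this range of $k$.

Lemma 9 also supplies the dominating bound $\mathbb P|\varphi_{n,k}(s/\sqrt n)|\le e^{-c\delta|s|^2}$ on $\sqrt n\,[-\pi,\pi]^3$. By Fourier inversion,
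$$n^{3/2}P_n^{[k]}\{y\}-c_0\big(u(1-u)\big)^{-3/2}\exp\Big(-\frac{u|W_n|^2}{2(1-u)}\Big)\to0$$
in $L^1$, uniformly over the range.

*Combining the ranges.* We have $n^{1/2}\sum_{k>\delta n}P^{[k]}\{y\}\to2c_0\delta^{-1/2}$. Hence
$$n^{1/2}\big(\hat N_n\{y\}-N\{y\}\big)=n^{1/2}P_n\psi_{\{y\}}+c_0J_\delta(|W_n|)+R_{n,\delta}+o_{\mathbb P}(1),$$
where $\limsup_n\mathbb P|R_{n,\delta}|\le C\delta^{1/2}$ and
$$J_\delta(r)=\int_\delta^{1-\delta}\big(u(1-u)\big)^{-3/2}e^{-ur^2/(2(1-u))}\,du-2\delta^{-1/2}.$$
Substitute $w=u/(1-u)$. As $\delta\to0$, uniformly for $r$ in compact subsets of $(0,\infty)$,
$$J_\delta(r)\to\int_0^\infty w^{-1/2}e^{-wr^2/2}\,dw+\int_0^\infty w^{-3/2}\big(e^{-wr^2/2}-1\big)\,dw=\sqrt{2\pi}\,\Big(\frac1r-r\Big).$$
Since $|W_n|$ is asymptotically tight in $(0,\infty)$, letting $\delta\to0$ completes the proof. □

**Proof of Theorem 5** Add two almost sure properties to those fixed in Section 5: the convergence in Lemma 10 for the half-lines $(-\infty,j]$, and $P_nx^2\{|x|>M\}\to Px^2\{|x|>M\}$, for integers $j$ and $M$. It suffices to treat sequences $t=t_n\in[0,S_n]$ of three kinds.

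Suppose first that $t$ is bounded. By Lemmas 6 and 10, $\hat N_n\to N$ uniformly over open and closed left half-lines with bounded endpoints. Also $q\to0$ and $(n+1)q-t/\mu\to0$, which gives the claim.

If $S_n-t$ is bounded, use the identity $\hat N_n(t)=n+1-\hat N_n(-\infty,S_n-t)$, which follows from (1), and argue in the same way.

Suppose finally that $t\to\infty$, $S_n-t\to\infty$ and $q\to q_0$. We apply a discrete Tanaka formula in both directions of time. Let $h(y)=(t-y)^+$. Put $\kappa(y,z)=|z-t|$ if exactly one of $y,z$ is at most $t$, and $\kappa(y,z)=0$ otherwise. Then
$$h(z)-h(y)=-(z-y)\{y\le t\}+\kappa(y,z).$$
Conditioning on the set $\{\pi_1,\dots,\pi_k\}$ gives
$$(n-k)\,\mathbb P_*[h(T_{k+1})-h(T_k)]=-\mathbb P_*(S_n-T_k)\{T_k\le t\}+(n-k)\,\mathbb P_*\kappa(T_k,T_{k+1}),$$
$$k\,\mathbb P_*[h(T_k)-h(T_{k-1})]=-\mathbb P_*T_k\{T_k\le t\}-k\,\mathbb P_*\kappa(T_k,T_{k-1}).$$
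Add these equations and sum over $0\le k\le n$. The left side telescopes to $(n+1)[h(S_n)-h(0)]=-(n+1)t$. With $u_k=k/(n+1)$, we obtain the exact identity
$$\hat N_n(t)-(n+1)q=\frac{n+1}{S_n}\sum_{k=1}^n\mathbb P_*\big[(1-u_k)\kappa(T_{k-1},T_k)-u_k\kappa(T_k,T_{k-1})\big].\tag{12}$$

Both $\kappa$ terms are at most $|Y_k|\{|T_k-t|\le|Y_k|\}$. By (5), inserting the factor $\chi_M(Y_k)$ changes the sum by at most $C\|\hat N_n\|P_n|x|(|x|+1)\{|x|>M\}$. This vanishes when first $n$ and then $M$ tend to infinity. After the insertion, only times with $|T_k-t|\le M+1$ contribute.

By Lemma 6, we can choose $a\to\infty$ so slowly that $\hat N_a$ gives vanishing mass to $[\frac12\min(t,S_n-t),\infty)$. In view of (1), the terms with $k\le a$ or $k>n-a$ are then negligible.

By (6), $\max_{k>a}|T_k/k-\mu|\to0$ in $\mathbb P_*$-probability. Thus $u_k\to q_0$ in $\mathbb P_*$-probability, uniformly over the remaining contributing times. By (4), we may replace $u_k$ by $q_0$.

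Theorem 1 and (2) show that (7) holds with $b=n-a$ and $\nu=\lambda$, which is now Lebesgue measure divided by $\mu$. As functions of $(T_k-t,Y_k)$, the two truncated $\kappa$ terms are bounded, compactly supported, and continuous $\lambda\otimes P$-almost everywhere. So (7) extends to them. Each has integral $P[x^2\chi_M(x)]/(2\mu)$.

Letting $M\to\infty$ in (12), we find
$$\hat N_n(t)-(n+1)q\to(1-2q_0)\frac{\mu_2}{2\mu^2}.$$
This is also the limit of $(1-q)D(t)-qD_-(S_n-t)$. □
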